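# A Short Proof of the Eisenstat–Elman–Schultz Residual Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the two residual bounds of Eisenstat, Elman, and Schultz for GCR, Orthomin(k), GCR(k), and MR. The hypotheses are the original ones: the matrix is real, its symmetric part is positive-definite, and the arithmetic is exact. The constants are also unchanged. The bound involving the skew-symmetric part, previously derived from the symmetric part of the inverse matrix, is obtained from one matrix identity and the triangle and Cauchy–Schwarz inequalities. No matrix is inverted and no parameter is optimized.

## 1. Introduction

Consider a real linear system of order N,

$$Ax=f,$$

where $A=M-R$, with M symmetric and positive-definite and R skew-symmetric. Eisenstat, Elman, and Schultz [2] analyzed four descent methods for this problem: the generalized conjugate residual method (GCR), its restarted form GCR(k), Vinsome's truncated form Orthomin(k) [10], and the minimum residual method (MR). Their main theorem [2, Theorem 4.4] states that, in exact arithmetic, the residuals of all four satisfy

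$$\|r_i\|\le\left[1-\frac{\lambda_{\min}(M)^2}{\lambda_{\max}(A^TA)}\right]^{i/2}\|r_0\| \tag{1.1a}$$

and

$$\|r_i\|\le\left[1-\frac{\lambda_{\min}(M)^2}{\lambda_{\min}(M)\lambda_{\max}(M)+\rho(R)^2}\right]^{i/2}\|r_0\|. \tag{1.1b}$$

The first inequality is known as Elman's bound [3]. Its usual proof is already brief (see [4, 5]), and we keep the calculation on which it rests. Most of the work lies in (1.1b). The proof in [2] expresses the symmetric part of $A^{-1}$ as $(M+R^TM^{-1}R)^{-1}$ and estimates the eigenvalues of that matrix. Later bounds of this type [6, 8, 9] also pass through $A^{-1}$.

We replace that analysis by a two-line estimate of $\|I-\alpha A\|$ for one explicit α. Two of the ideas involved are known. The comparison of an Orthomin step with a Richardson step appears in Drăgănescu and Spinu [1, proof of Theorem 2]. Dividing the identity matrix between the symmetric and skew-symmetric parts, and then using the triangle inequality, is Samarskii's device for analyzing Richardson's method (see [7, Chapter 6]). Our contribution is a particular division, (3.4) below, for which the Cauchy–Schwarz inequality yields exactly the constant in (1.1b). The proof does not rely on any of the cited results.

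Section 2 writes the four methods as a single recurrence. Section 3 proves (1.1). Section 4 derives the polynomial bounds for GCR and GCR(k) [2, Theorem 3.3 and Corollary 3.4] from the same two lemmas. Section 5 compares the proof with earlier ones.

### Notation

We write $(\cdot,\cdot)$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean vector and matrix norms, $\sigma(X)$ for the spectrum of X, and $\rho(X)$ for its spectral radius. Angle brackets denote a span. Let

$$\mu:=\lambda_{\min}(M)>0,\qquad \Lambda:=\lambda_{\max}(M),\qquad \rho:=\rho(R),\qquad D:=\mu\Lambda+\rho^2 .$$

Since R is skew-symmetric, $\|R\|=\rho$ and $(x,Rx)=0$ for every real x. Also $\|A\|^2=\lambda_{\max}(A^TA)$. The factors in (1.1) are therefore

$$\gamma_1:=\left[1-\mu^2/\|A\|^2\right]^{1/2},\qquad \gamma_2:=\left[1-\mu^2/D\right]^{1/2},$$

and both lie in $[0,1)$.

## 2. The Four Descent Methods

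Each method starts from an arbitrary $x_0$, with $r_0=f-Ax_0$, and computes for $i=0,1,\ldots$

$$p_i=r_i-\sum_{j\in J_i}\frac{(Ar_i,Ap_j)}{(Ap_j,Ap_j)}\,p_j, \tag{2.1a}$$

$$a_i=\frac{(r_i,Ap_i)}{(Ap_i,Ap_i)}, \tag{2.1b}$$

$$x_{i+1}=x_i+a_ip_i,\qquad r_{i+1}=r_i-a_iAp_i . \tag{2.1c}$$

Thus $r_i=f-Ax_i$. The step length $a_i$ makes $r_{i+1}$ orthogonal to $Ap_i$; equivalently, it minimizes $\|r_i-\alpha Ap_i\|$ over real α. The iteration stops if $r_i=0$, and all later residuals are then taken to be zero.

The set $J_i$ records which earlier directions are retained. Table I lists it for each method, with $k\ge0$ an integer.

| Method | $J_i$ consists of the integers j with |
|---|---|
| GCR | $0\le j<i$ |
| Orthomin(k) | $\max(0,i-k)\le j<i$ |
| GCR(k) | $(k+1)\lfloor i/(k+1)\rfloor\le j<i$ |
| MR | (none) |

*Table I. Indices of the retained directions.*

In all four cases, a direction that has been discarded is never used again:

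$$J_0=\emptyset,\qquad J_{i+1}\subseteq J_i\cup\{i\}. \tag{2.2}$$

This is the only property of the sets $J_i$ needed for (1.1).

## 3. Convergence of the Four Methods

The proof consists of two lemmas, one about the iteration and one about the matrix. The first shows that the iteration cannot break down, and that each step is at least as good as any Richardson step from the same point.

**Lemma 3.1.** Assume (2.2). If $r_i\ne0$, then step i of (2.1) is well defined, and

(a) the vectors $Ap_j$, $j\in J_i\cup\{i\}$, are nonzero, mutually orthogonal, and orthogonal to $r_{i+1}$;

(b) $\|r_{i+1}\|\le\|(I-\alpha A)r_i\|$ for every real α.

**Proof.** We use induction on i. The vectors $Ap_j$, $j\in J_i$, are nonzero, mutually orthogonal, and orthogonal to $r_i$. This is vacuous for $i=0$, and otherwise follows from (2.2) and (a) for the preceding step. Let Q be the orthogonal projector onto the orthogonal complement of their span. Then, by (2.1a),

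$$r_i=Qr_i,\qquad Ap_i=QAr_i. \tag{3.1}$$

Hence $(r_i,Ap_i)=(r_i,Ar_i)=(r_i,Mr_i)>0$, so $Ap_i\neq0$ and the step is defined. Both $Ap_i$ and $r_{i+1}$ lie in the range of Q, and they are orthogonal by the choice of $a_i$. This proves (a). The same choice, with (3.1), gives

$$\|r_{i+1}\|\le\|r_i-\alpha Ap_i\|=\|Q(I-\alpha A)r_i\|\le\|(I-\alpha A)r_i\|.$$

Q.E.D.

The second lemma supplies two values of α.

**Lemma 3.2.** If M is positive-definite, then

$$\Big\|I-\frac{\mu}{\|A\|^2}A\Big\|\le\gamma_1 \tag{3.2}$$

and

$$\Big\|I-\frac{\mu}{D}A\Big\|\le\gamma_2 . \tag{3.3}$$

**Proof.** For (3.2), let $\alpha=\mu/\|A\|^2$. As in [2], every unit vector x satisfies

$$\|x-\alpha Ax\|^2=1-2\alpha(x,Mx)+\alpha^2\|Ax\|^2\le1-2\alpha\mu+\alpha^2\|A\|^2=\gamma_1^2 .$$

For (3.3), write

$$DI-\mu A=\mu(\Lambda I-M)+(\rho^2I+\mu R). \tag{3.4}$$

The first term is symmetric and has norm $s:=\mu(\Lambda-\mu)$. The second has norm at most $\rho\sqrt{\rho^2+\mu^2}$, because $x$ is orthogonal to $Rx$. By the triangle and Cauchy–Schwarz inequalities,

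$$\|DI-\mu A\|\le s+\rho\sqrt{\rho^2+\mu^2}\le\sqrt{s+\rho^2}\,\sqrt{s+\rho^2+\mu^2}=\sqrt{D-\mu^2}\,\sqrt D . \tag{3.5}$$

Dividing by D gives (3.3). Q.E.D.

**Theorem 3.3** (Eisenstat, Elman, and Schultz). Let A be real with positive-definite symmetric part, and let $x_0$ be arbitrary. The residuals of GCR, Orthomin(k), GCR(k), and MR, and more generally of any iteration (2.1) satisfying (2.2), obey

$$\|r_{i+1}\|\le\min(\gamma_1,\gamma_2)\,\|r_i\|,\qquad i\ge0 .$$

In particular, (1.1a) and (1.1b) hold and the iteration converges.

**Proof.** If $r_i=0$, there is nothing to prove. Otherwise, apply Lemma 3.1(b) with the two values of α in Lemma 3.2. Q.E.D.

The proof also shows where (1.1b) loses accuracy. The Cauchy–Schwarz inequality in (3.5) is applied to the vectors $(\sqrt s,\rho)$ and $(\sqrt s,\sqrt{\rho^2+\mu^2})$, which are parallel only when $s=0$. Unless M is a multiple of I, the factor $\gamma_2$ can therefore be replaced by the strictly smaller number $(s+\rho\sqrt{\rho^2+\mu^2})/D$. When $R=0$, this number is $\gamma_2^2$.

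## 4. Further Bounds for GCR and GCR(k)

When all directions are retained, Lemma 3.1(a) also gives the optimality of the residual. Let $P_i$ be the set of real polynomials q of degree at most i with $q(0)=1$, and define

$$\delta_i:=\min_{q\in P_i}\|q(A)\|,\qquad \varepsilon_i:=\min_{q\in P_i}\ \max_{\lambda\in\sigma(A)}|q(\lambda)| .$$

**Theorem 4.1.** Let A be real with positive-definite symmetric part. The residuals of GCR satisfy $r_N=0$ and

$$\|r_i\|=\min_{q\in P_i}\|q(A)r_0\|\le\delta_i\|r_0\|. \tag{4.1}$$

Furthermore,

(a) $\delta_i\le\min(\gamma_1,\gamma_2)^i$;

(b) $\delta_i\le\|T\|\,\|T^{-1}\|\,\varepsilon_i$ if $T^{-1}AT$ is diagonal, where T may be complex;

(c) $\delta_i\le\varepsilon_i$ if A is normal.

**Proof.** Once a residual vanishes, (4.1) persists, because the sets $P_i$ increase with i. So we may assume that $r_0,\ldots,r_{i-1}$ are nonzero.

Let $K_i=\langle r_0,Ar_0,\ldots,A^{i-1}r_0\rangle$. By (2.1) and induction, $r_j$ and $p_j$ belong to $K_{j+1}$. By Lemma 3.1(a), $Ap_0,\ldots,Ap_{i-1}$ are i nonzero orthogonal vectors in $AK_i$. This space has dimension at most i, so they span it. Thus $r_i$ is orthogonal to $AK_i$ and lies in

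$$r_0+AK_i=\{q(A)r_0: q\in P_i\}.$$

It is therefore the shortest vector in this set, which proves (4.1). If $i=N$, then $AK_i=\mathbb R^N$, so $r_N=0$.

For (a), take $q(z)=(1-\alpha z)^i$ with α from Lemma 3.2. For (b), take norms in $q(A)=T\,q(T^{-1}AT)\,T^{-1}$. For (c), choose T unitary. Q.E.D.

**Corollary 4.2.** Under the same hypothesis, the residuals of GCR(k) satisfy

$$\|r_{j(k+1)}\|\le\delta_{k+1}^{\,j}\,\|r_0\|,\qquad j\ge0,$$

where $\delta_{k+1}$ is bounded as in Theorem 4.1.

**Proof.** Each cycle consists of $k+1$ steps of GCR, so (4.1) applies to it. Q.E.D.

These statements and Theorem 3.3 contain Corollary 3.2, Theorem 3.3, and Corollary 3.4 of [2]. We do not revisit the separate analysis of the special case $M=I$ in [2, Theorem 4.5].

## 5. Other Approaches

The proof of (1.1b) in [2] combines four ingredients: a list of orthogonality relations, the inequality $\|Ap_i\|\le\|Ar_i\|$, an exact formula for the decrease of $\|r_i\|^2$, and the estimate

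$$\frac{(x,Ax)}{(Ax,Ax)}\ge\frac{\mu}{D},\qquad x\ne0. \tag{5.1}$$

Here the projector in (3.1) does the work of the first three. Estimate (5.1), whose proof in [2, Lemma 4.3] involves $A^{-1}$, $M^{-1}$, and an identity for a sum of inverses, is not needed at all.

Should (5.1) be wanted for its own sake, it has an equally short proof. Let $c=D/\mu$ and write

$$2A-cI=\big[2M-(\Lambda+\mu)I\big]-\big[2R+(\rho^2/\mu-\mu)I\big].$$

The first bracket has norm $\Lambda-\mu$. The second has norm at most $[4\rho^2+(\rho^2/\mu-\mu)^2]^{1/2}=\rho^2/\mu+\mu$. These add up to c, so $\|2Ax-cx\|\le c\|x\|$. Squaring gives (5.1).

Starke [9] bounds the residual of GMRES in terms of the fields of values of A and $A^{-1}$. Liesen and Tichý [6] show, using a minimax theorem, that his bound also holds for the operator-norm quantity $\min_q\|q(A)\|$. Spillane [8] treats weighted, preconditioned, truncated, and restarted GCR by the residual formula of [2] and the Hermitian part of $A^{-1}$. These results are more general than (1.1) in several respects. To deduce (1.1b) from them, however, one must still prove an estimate such as (5.1).

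Closest to Lemma 3.2 is Samarskii's analysis [7, Chapter 6], which starts from

$$I-\alpha A=(\theta I-\alpha M)+\big((1-\theta)I+\alpha R\big)$$

and minimizes the resulting norm bound over both θ and α. The minimum is

$$\frac{\xi+\kappa}{1+\xi\kappa},\qquad \xi=\frac{\Lambda-\mu}{\Lambda+\mu},\quad \kappa=\frac{\rho}{\sqrt D}.$$

This constant is at least as small as the one obtained from (3.5), so we claim no new rate of convergence. Reaching (1.1b) along this route requires solving the two-parameter minimization problem and then comparing its value with $\gamma_2$. Identity (3.4) is the choice $\alpha=\mu/D$, $\theta=\alpha\Lambda$. It is not optimal in general, but it removes both of those steps.
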